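# Optimal Dimension Reduction on Grassmann Manifolds with Triplet Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric learning on Grassmann manifolds maps $p$-dimensional subspaces of $\mathbb R^D$ linearly into $\mathbb R^d$ so that triplet constraints hold there. We determine how small $d$ can be. For $n$ subspaces and relative precision $\varepsilon$, existing guarantees require $d$ of order $\varepsilon^{-2}(p+\ln n)$. We show that $d=p+O(\varepsilon^{-2}\ln n)$ suffices, although in this dimension most principal angles may collapse to zero. The reason is a reciprocal law: up to a small relative error in $\delta$, a Gaussian projection turns a squared distance $\delta$ into the number $\delta'$ given by $1/\delta'=1/\delta+1/(d-p)$. Distances are distorted, but their order survives. We prove matching lower bounds for all linear projections, including learned ones. For $p\ge2$, the least dimension that allows triplet error $\eta$ on every distribution with relative margin $\varepsilon$ is $p+(16+o(1))\varepsilon^{-2}\ln(1/\eta)$, uniformly in $p$. We also determine the optimal order for additive margins, and derive generalization bounds independent of the output dimension, norm and conditioning of the learned projection.

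## Introduction

Videos and image sets are often represented by the subspace that their frames span. The data then lie on the Grassmann manifold $G(p;D)$ of $p$-dimensional subspaces of $\mathbb R^D$. Projection Metric Learning (Huang et al. 2015) learns a matrix $\mathbf P$ that carries them to a smaller manifold $G(p;d)$. Robust LMNN (Luo et al. 2019), the starting point of this paper, trains $\mathbf P$ on triplet constraints and studies its generalization. Both methods presume that a small Grassmann manifold can hold the information needed for discrimination. Neither says how small it may be.

For vectors, the answer is the lemma of Johnson and Lindenstrauss (1984). Its dimension $\varepsilon^{-2}\ln n$ is optimal (Larsen and Nelson 2016; 2017), and the leading constant of its distributional form is known (Burr, Gao, and Knoll 2018). For subspaces, Shi et al. (2013) studied the preservation of volumes. Li and Gu (2018) and Li, Liu, and Gu (2018) proved that Gaussian projections nearly preserve the projection Frobenius distance once $d$ is a large multiple of $p+\ln n$. The closest result to ours is by Jiao, Li, and Gu (2019), who preserve all principal angles within a factor $1\pm\varepsilon$ using $d=O(\varepsilon^{-2}(p+\ln n))$.

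These arguments need the projection to be almost an isometry on each subspace. The obstacle is real: if distances are to be kept, every map needs $d=\Omega(p/\varepsilon)$. Moreover, for $d<2p$ any two projected subspaces share at least $2p-d$ dimensions, even if they were orthogonal before.

A triplet constraint, however, only asks which of two distances is larger. We show that this information remains when the codimension $d-p$ is arbitrarily small compared with $p$.

**Our Contributions.**

- We prove the reciprocal law with an error bound that depends only on the codimension $d-p$ (Theorem 1). All distances among $n$ subspaces can therefore be recovered within $1\pm\varepsilon$, through one explicit increasing function, from a projection to $p+O(\varepsilon^{-2}\ln n)$ dimensions.
- We determine the optimal dimension for triplets, including its leading constant (Theorem 2). In the worst case, a matrix chosen with full knowledge of the distribution does no better, to leading order, than a Gaussian one.
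- We bound the triplet error of every learned projection, of any output dimension, by its empirical margin error (Theorem 3).

The proof passes to orthogonal complements and removes one random direction at a time. Martingales obtained by deleting rows are standard in random matrix theory (Bai and Silverstein 2010). The new ingredients are an approximate invariant of this process and sharp bounds on its fluctuations.

## Notations

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\Pi_U$ for the orthogonal projector onto $U$. A Gaussian vector or matrix has independent $N(0,1)$ entries. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants, which may change from line to line. Any dependence on a parameter is shown by a subscript. In particular, no constant depends on $p$ or $D$.

## Backgrounds

### Triplets on Grassmann Manifold

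**Definition 1** (*Embedding Distance*). The squared embedding distance, also called the squared chordal distance, between $U,V\in G(p;D)$ is
$$\delta(U,V)=\tfrac12\|\Pi_U-\Pi_V\|_F^2=p-\operatorname{tr}(\Pi_U\Pi_V).$$
For $\mathbf P\in\mathbb R^{D\times d}$, put $\delta_{\mathbf P}(U,V)=\delta(\mathbf P^TU,\mathbf P^TV)$ whenever both images have dimension $p$.

Taking orthogonal complements does not change the distance. Hence $\delta_{\mathbf P}\le r$, where $r=d-p$. For $r\ge1$ we define the *corrected distance*
$$\Lambda_{\mathbf P}=\frac{r\,\delta_{\mathbf P}}{r-\delta_{\mathbf P}}\in[0,\infty],\qquad\text{that is,}\qquad \frac1{\delta_{\mathbf P}}=\frac1{\Lambda_{\mathbf P}}+\frac1r. \tag{1}$$
It is a strictly increasing function of $\delta_{\mathbf P}$.

**Definition 2** (*Margins*). A triplet $(U,V,W)$ has *relative margin* $\varepsilon$ if $\delta(U,W)>e^{\varepsilon}\delta(U,V)$. It has *additive margin* $\Delta$ if $\delta(U,W)>\delta(U,V)+\Delta$. A matrix $\mathbf P$ *satisfies* the triplet if the three images have dimension $p$ and $\delta_{\mathbf P}(U,W)>\delta_{\mathbf P}(U,V)$. Otherwise it *violates* the triplet.

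### Standard Tools

**Lemma 1.**

(i) (Boucheron, Lugosi, and Massart 2013, Chapter 2.) Let $F$ be symmetric and $z$ Gaussian. For $2|\lambda|\|F\|<1$,
$$\ln\mathbb E\,e^{\lambda(z^TFz-\operatorname{tr}F)}\le\frac{\lambda^2\|F\|_F^2}{1-2|\lambda|\|F\|}.$$
Consequently, with probability at least $1-2e^{-u}$,
$$|z^TFz-\operatorname{tr}F|\le2\|F\|_F\sqrt u+2\|F\|u. \tag{2}$$

(ii) (Davidson and Szarek 2001; Halko, Martinsson, and Tropp 2011, Section 10.) Let $\Gamma$ be a $k'\times k$ Gaussian matrix with $k'\ge k$, and let $\|F\|\le1$. Each of the inequalities
$$\|F\Gamma\|\le\|F\|_F+\sqrt k+u,\qquad \sigma_{\min}(\Gamma)\ge\sqrt{k'}-\sqrt k-u$$
fails with probability at most $e^{-u^2/2}$.

(iii) (Goldberg and Jerrum 1995.) Suppose that membership in a family of sets is decided by a Boolean combination of $O(1)$ polynomial inequalities of degree at most $g$ in $N$ real parameters. Then the family has VC dimension $O(N\ln(2g))$.

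## Random Projection on Grassmann Manifold

**Two subspaces of dimension $k$.** Let $A,B$ be orthogonal projectors of rank $k$ on a Euclidean space. They will be the projectors onto the complements of two projected subspaces. Let $c_j,s_j$ $(1\le j\le k)$ be the cosines and sines of their principal angles. Put
$$t=\operatorname{tr}(AB)=\sum_jc_j^2,\qquad \delta=k-t=\sum_js_j^2,\qquad \tau=\frac tk,\qquad \sigma=\frac\delta k .$$
Assume $0<t<k$, and set
$$\Lambda=\frac{k\delta}{t},\qquad \mu=\frac{\delta t}{k},\qquad \omega=\min(1,\mu^{-1/2}).$$
The matrix $E=(A-B)^2$ satisfies $0\preceq E\preceq I$ and commutes with $A$ and $B$. Direct multiplication gives
$$ABA=(I-E)A,\qquad BAB=(I-E)B,\qquad (I-A-B)^2=I-E. \tag{3}$$
The nonzero eigenvalues of $A-B$ are the nonzero numbers $\pm s_j$. Thus $\|A-B\|_F^2=2\delta$ and $\|E\|_F^2=2\sum_js_j^4$.

Define the traceless symmetric matrices
$$F_1=ABA-\tau A,\qquad F_2=BAB-\tau B,$$
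$$F_3=\tfrac12\big(AB+BA-\tau(A+B)\big)=\tfrac12\big(\sigma(A+B)-E\big),$$
$$M=(F_1+F_2-2\tau F_3)/\mu .$$
Let $\kappa=\min(\delta,t)$, so that $\mu\le\kappa\le2\mu$. Then
$$\|F_1\|_F^2=\|F_2\|_F^2=\sum_j(c_j^2-\tau)^2=\sum_j(s_j^2-\sigma)^2\le\min(\kappa,\kappa^2).$$
The two expressions for $F_3$ give $\|F_3\|_F\le2\sqrt t$ and $\|F_3\|_F\le2\min(\delta,\sqrt\delta)$. Since $\tau\le\min(1,\sqrt t)$, it follows that
$$\|F_1\|_F,\ \|F_2\|_F,\ \tau\|F_3\|_F\le4\omega\mu,\qquad \|F_3\|_F^2\le8\mu,\qquad \|M\|_F\le16\omega. \tag{4}$$

**Removing one direction.** We first show that $\Lambda$ is nearly invariant when both subspaces are cut by the same random hyperplane.

**Lemma 2.** Let $z$ be Gaussian. Let $A',B'$ be the projectors, of rank $k-1$, onto the intersections of the ranges of $A,B$ with $z^\perp$, and let $t',\delta',\Lambda'$ be their parameters. There are an absolute constant $c_0\in(0,1/4]$ and a random variable $w\ge1/k$, with $\Pr(kw>u)\le12e^{-u}$ for $u\ge1$, such that on the event $w\le c_0$,
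$$\ln\frac{\Lambda'}{\Lambda}=\frac{z^TMz}{k}+O(\omega w^{3/2}+w^2). \tag{5}$$

*Proof.* Let $kw$ be the least $u\ge1$ for which (2) holds for all six matrices $A,B,A-B,F_1,F_2,F_3$. The tail bound follows from Lemma 1(i). Put
$$a=\frac{z^TAz}k,\quad b=\frac{z^TBz}k,\quad f_i=\frac{z^TF_iz}k,\quad g=\frac{a+b}2,\quad h=\frac{a-b}2 .$$
We have $A'=A-Azz^TA/(z^TAz)$, and similarly for $B'$. Therefore
$$t'=t-2\tau-\frac{f_1}a-\frac{f_2}b+\frac{(\tau+f_3/g)^2}{1-h^2/g^2}. \tag{6}$$
Suppose $w\le c_0$. By (2) and (4),
$$a,b,g=1+O(\sqrt w),\qquad h=O(\sqrt w),$$
$$f_1,\ f_2,\ \tau f_3=O(\omega\mu w),\qquad f_3^2,\ \tau h^2=O(\mu w^2).$$
The last estimate uses $\|A-B\|_F^2=2\delta$ and $\tau\delta=\mu$.

Write $L=z^TMz/k=O(w)$ and $\rho=\omega w^{3/2}+w^2$. For $c_0$ small, expanding (6) gives
$$t'=t-\tau(1+\sigma)-\mu L+O(\mu\rho).$$
Since $\delta'=k-1-t'$ and $\tau(1+\sigma)=1-\sigma^2$, we also have $\delta'=\delta-\sigma^2+\mu L+O(\mu\rho)$. Using $\mu=\sigma t=\tau\delta$, we get
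$$\frac{t'}t=1-\frac{1+\sigma}k-\sigma L+O(\rho),\qquad \frac{\delta'}\delta=1-\frac\sigma k+\tau L+O(\rho).$$
Both ratios are $1+O(w)$, because $1/k\le w$. Taking logarithms in $\Lambda'=(k-1)\delta'/t'$ yields
$$\ln\frac{\Lambda'}\Lambda=-\frac1k+\Big(-\frac\sigma k+\tau L\Big)+\Big(\frac{1+\sigma}k+\sigma L\Big)+O(\rho)=L+O(\rho).\qquad\square$$

The deterministic terms of order $1/k$ cancel, whatever the principal angles are. This cancellation is the source of the reciprocal law.

**The size of one step.** Call $(A,B)$ *balanced* if $t\ge2$ or $\|AB\|\le10k^{-1/4}$. The next lemma supplies the sharp constants.

**Lemma 3.** Let $k$ exceed an absolute constant.

(i) If $(A,B)$ is balanced, then $\|M\|_F^2\le2+Ck^{-1/4}$.

(ii) If $(A,B_1)$ and $(A,B_2)$ are balanced and $1/12\le\Lambda_1/\Lambda_2\le12$, then $\|M_1-M_2\|_F^2\le4+Ck^{-1/4}$.

*Proof.* We distinguish three kinds of pairs. For each we find a matrix $M^\circ$ with $\|M-M^\circ\|_F=O(k^{-1/4})$.

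*Near pairs: $\sigma\le k^{-1/2}$.* By (3),
$$\mu M=E(I-A-B)-\sigma E+\sigma^2(A+B).$$
The last two terms have Frobenius norm $O(\sigma\delta)$, and $\mu=(1-\sigma)\delta$. So we may take $M^\circ=E(I-A-B)/\delta$.

Split $M^\circ=M^{\rm d}+M^{\rm o}$ into its block-diagonal and off-diagonal parts relative to $A$. Applying (3) to $(A,B)$ and to $(I-A,I-B)$ gives
$$M^{\rm d}=E(I-E)(I-2A)/\delta,\qquad \|M^\circ\|_F^2=\operatorname{tr}\big(E^2(I-E)\big)/\delta^2.$$
Hence
$$\|M^{\rm d}\|_F^2+2\|M^{\rm o}\|_F^2=2\|M^\circ\|_F^2-\|M^{\rm d}\|_F^2=\frac{\operatorname{tr}\big(E^2(I-E^2)\big)}{\delta^2}\le2. \tag{7}$$
In particular $\|M^\circ\|_F^2\le2$.

*Far pairs: $\tau\le k^{-1/2}$.* Here
$$\mu M-(ABA+BAB)=-\tau(A+B)-2\tau F_3$$
has Frobenius norm at most $6t/\sqrt k$, and $\mu=(1-\tau)t$. Take $M^\circ=(ABA+BAB)/t\succeq0$. Then
$$\|M^\circ\|_F^2=\frac2{t^2}\sum_jc_j^4(1+c_j^2).$$
If $t\ge2$, this is at most $4/t\le2$. Otherwise it is at most $2(1+\|AB\|^2)\le2+200k^{-1/2}$.

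*Other pairs.* Here $\mu\ge\sqrt k/2$, so by (4) we may take $M^\circ=0$.

This proves (i). For (ii), note that $\Lambda\le2\sqrt k$ for near pairs and $\Lambda\ge k^{3/2}/2$ for far pairs. For large $k$, we therefore cannot have one near pair and one far pair.

If one of $M_1^\circ,M_2^\circ$ is zero, or if both pairs are far, their trace inner product is nonnegative and (ii) follows. If both pairs are near, then $M_1^{\rm d}$ and $M_2^{\rm d}$ are both negative semidefinite on the range of $A$ and both positive semidefinite on its kernel. Their inner product is thus nonnegative, and (7) gives
$$\|M_1^\circ-M_2^\circ\|_F^2\le\sum_{i=1,2}\big(\|M_i^{\rm d}\|_F^2+2\|M_i^{\rm o}\|_F^2\big)\le4.\qquad\square$$

**The reciprocal law.** We can now state the main result.

**Theorem 1.** For every $\beta\in(0,1)$ there are $\varepsilon_\beta,C_\beta>0$ with the following property. Let $p,r\ge1$, let $\mathbf P\in\mathbb R^{D\times(p+r)}$ be Gaussian, and let $0<\varepsilon\le\varepsilon_\beta$.

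(a) For all $U\ne V$ in $G(p;D)$,
$$\Pr\Big(\Big|\ln\frac{\Lambda_{\mathbf P}(U,V)}{\delta(U,V)}\Big|\ge\varepsilon\Big)\le C_\beta\,e^{-(1-\beta)r\varepsilon^2/8}.$$

(b) For every triplet with relative margin $\varepsilon$,
$$\Pr(\mathbf P\text{ violates it})\le C_\beta\,e^{-(1-\beta)r\varepsilon^2/16}.$$

(c) For all $U,V\in G(p;D)$ and $0<\Delta\le1$,
$$\Pr\big(|\Lambda_{\mathbf P}(U,V)-\delta(U,V)|\ge\Delta\big)\le Ce^{-cr\Delta^2/p}.$$

Taking $\beta=1/2$ and using monotonicity in $\varepsilon$, part (a) also gives the bound $Ce^{-cr\varepsilon^2}$ for every $\varepsilon\in(0,1]$.

*Proof.* By enlarging the prefactors, we may assume that $r$ exceeds any given absolute constant. We follow either one pair $(U,V)$ or two pairs $(U,V)$ and $(U,W)$. For a pair being followed, $\delta_0\in(0,p]$ denotes its original distance.

*Step 1: a chain of projections.* Fix a large integer $K$, which will tend to infinity with everything else fixed. Let $\Gamma\in\mathbb R^{D\times(p+K)}$ be Gaussian and let $H_K=\mathbb R^{p+K}$. For $k=K,\dots,r+1$, draw a fresh Gaussian vector $z_k$ in $H_k$ and put $H_{k-1}=H_k\cap z_k^\perp$. Let $\mathcal F_k$ be the $\sigma$-field generated by $\Gamma,z_K,\dots,z_{k+1}$.

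The space $H_r$ is independent of $\Gamma$. In an orthonormal basis of $H_r$, the map $\Pi_{H_r}\Gamma^T$ therefore has the law of $\mathbf P^T$.

The complement of $\Pi_{H_k}\Gamma^TU$ in $H_k$ is $H_k\cap(\Gamma^TU)^\perp$, which has dimension $k$ almost surely. Let $A_k$ be its projector. Define $B_k$ in the same way from the other member of the pair, and write $t_k,\Lambda_k,\mu_k,\omega_k$ for the parameters of $(A_k,B_k)$.

The passage from level $k$ to level $k-1$ is exactly the operation of Lemma 2. The values $\Lambda_r$ have the joint law of the values $\Lambda_{\mathbf P}$. Finally, $\Gamma\Gamma^T/(p+K)\to I$ in probability, so
$$\Lambda_K\to\delta_0\quad\text{in probability as }K\to\infty. \tag{8}$$

*Step 2: the pairs stay balanced.* For $k>r$ with $k'=\lceil k^{3/2}\rceil\le K$, consider the event
$$\mathcal B_k=\{t_{k'}\le10k\ \text{ and }\ \|A_kB_k\|>10k^{-1/4}\}.$$
Given $\mathcal F_{k'}$, the range of $A_k$ is a uniformly random $k$-dimensional subspace of the range of $A_{k'}$. It can therefore be represented as the column span of a $k'\times k$ Gaussian matrix. The restriction of $B_{k'}$ to the range of $A_{k'}$ has Frobenius norm $\sqrt{t_{k'}}$.

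If $t_{k'}\le10k$, then Lemma 1(ii) with $u=\sqrt k$ shows that, with conditional probability at least $1-2e^{-k/2}$,
$$\|A_kB_k\|\le\|B_{k'}A_k\|\le\frac{\sqrt{10k}+2\sqrt k}{\sqrt{k'}-2\sqrt k}\le10k^{-1/4}.$$
Thus $\Pr(\mathcal B_k)\le2e^{-k/2}$.

Now suppose that $k>r$ and
$$\delta_0/2\le\Lambda_j\le2\delta_0\qquad\text{for all }k\le j\le K. \tag{9}$$
If $t_k<2$, then $\Lambda_k>k(k-2)/2$, and so $p\ge\delta_0>k(k-2)/4$. For large $K$ this forces $k'\le K$. Moreover,
$$t_{k'}=\frac{k'^2}{k'+\Lambda_{k'}}\le\frac{8k'^2}{k(k-2)}\le10k.$$
Consequently, (9) implies that the pair is balanced at level $k$ unless $\mathcal B_k$ occurs.

*Step 3: a stopped expansion.* Call level $k$ *regular* if every pair being followed satisfies (9) and is balanced at level $k$. This event belongs to $\mathcal F_k$. At a regular level, let $M_k,w_k$ be the quantities of Lemma 2. At other levels, set $M_k=0$ and $w_k=\omega_k=0$. For each pair define
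$$S_j=\sum_{k=j+1}^K\frac{z_k^TM_kz_k}k,\qquad R=C\sum_{k=r+1}^K(\omega_kw_k^{3/2}+w_k^2)\mathbf 1\{w_k\le c_0\},$$
where $C$ is the constant in (5).

Let $\Omega$ be the event that, for every pair, no $\mathcal B_k$ occurs and all $w_k\le c_0$. Summing over $k>r$ gives $\Pr(\Omega^c)\le Ce^{-cr}$.

Let $x,y>0$ satisfy $x+2y\le\ln2$. Suppose that $\Omega$ occurs and that, for every pair,
$$|\ln(\Lambda_K/\delta_0)|\le y,\qquad R\le y,\qquad \max_{r\le j\le K}|S_j|\le x. \tag{10}$$
If all levels above $j$ are regular, summing (5) gives $|\ln(\Lambda_j/\delta_0)-S_j|\le2y$. Then (9) holds at level $j$, and if $j>r$, Step 2 shows that this level is regular too. By downward induction,
$$|\ln(\Lambda_r/\delta_0)-S_r|\le2y. \tag{11}$$

*Step 4: two tail bounds.* Suppose that $\|M_k\|_F\le m$ for all $k$, with $m$ deterministic. The matrices $M_k$ are traceless and $\mathcal F_k$-measurable. By Lemma 1(i), for $0<2\lambda m<r$,
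$$\exp\Big(\pm\lambda S_j-\frac{\lambda^2m^2}{1-2\lambda m/r}\sum_{k=j+1}^Kk^{-2}\Big)$$
is a supermartingale as $j$ decreases. Use $\sum_{k>r}k^{-2}\le1/r$ and the maximal inequality with $\lambda=rx/(2m^2+2mx)$. This gives
$$\Pr\big(\max_j|S_j|>x\big)\le2\exp\Big(-\frac{rx^2}{4m^2+4mx}\Big). \tag{12}$$
The same bound applies to the difference of the martingales of two pairs, if $m$ bounds the Frobenius norm of the difference of their matrices.

For $\gamma\in\{3/2,2\}$ let $R_\gamma=\sum_kw_k^\gamma\mathbf 1\{w_k\le c_0\}$. Since $c_0\le1/4$, the variable $v=rw_k^\gamma\mathbf 1\{w_k\le c_0\}$ is at most $kw_k/2$. From $e^v\le1+ve^v$ and the tail bound in Lemma 2,
$$\mathbb E[e^v\mid\mathcal F_k]\le1+rk^{-\gamma}\,\mathbb E\big[(kw_k)^\gamma e^{kw_k/2}\mid\mathcal F_k\big]\le\exp(Crk^{-\gamma}).$$
Multiplying over $k$ and applying Markov's inequality gives
$$\Pr(R_\gamma>u)\le\exp(Cr^{2-\gamma}-ru). \tag{13}$$
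These bounds do not depend on $K$. By (8), the probability that the first condition in (10) fails tends to zero, and we omit it below.

*Step 5: proof of (a).* We may assume that $r\varepsilon^2$ exceeds a constant depending on $\beta$, since otherwise $C_\beta$ makes the claim trivial. Take $y=\beta\varepsilon/20$ and $x=\varepsilon-3y$. We have $R\le CR_{3/2}$. For $\varepsilon_\beta$ small, (13) therefore gives
$$\Pr(R>y)+\Pr(\Omega^c)\le Ce^{-r\varepsilon^2}. \tag{14}$$
By Lemma 3(i), (12) holds with $m^2=2+Cr^{-1/4}$. Its right-hand side is then at most $2e^{-(1-\beta)r\varepsilon^2/8}$. Outside these exceptional events, (11) gives $|\ln(\Lambda_r/\delta_0)|<\varepsilon$.

*Step 6: proof of (b).* If $\delta(U,W)>e\,\delta(U,V)$, a violation forces a logarithmic error of at least $1/2$ for a pair with positive distance, and (a) applies.

Otherwise, follow both pairs, keep the same $y$, and take $x=1/2$. By (12) and (14), $\Omega$ and (10) hold except with probability $Ce^{-r\varepsilon^2}$. At a regular level the two pairs share $A_k$, and their values of $\Lambda_k$ differ by a factor of at most $4e<12$.

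By Lemma 3(ii), we may apply (12) to the difference of the two martingales with $m^2=4+Cr^{-1/4}$. Its final value has modulus at most $\varepsilon-4y$, except with probability $2e^{-(1-\beta)r\varepsilon^2/16}$. Then (11) gives
$$\ln\frac{\Lambda_r(U,W)}{\Lambda_r(U,V)}>\varepsilon-(\varepsilon-4y)-4y=0.$$
Since the transform (1) is increasing, the triplet is satisfied.

*Step 7: proof of (c).* The case $U=V$ is trivial. If $0<\delta_0\le1$, use the bound $Ce^{-cr\varepsilon^2}$ from (a) with $\varepsilon=\Delta/2$.

Now let $\delta_0>1$. We may assume that $r\Delta^2/p$ exceeds a large constant, so in particular $r\ge\delta_0$. At a regular level,
$$\mu_k=\frac{\Lambda_kk^2}{(\Lambda_k+k)^2}\ge\frac{\delta_0}{18}.$$
By (4), we may take $m=C/\sqrt{\delta_0}$. Also $R\le C(R_{3/2}/\sqrt{\delta_0}+R_2)$.

Choose $x=y=\Delta/(6\delta_0)$. By (12) and (13), the probability that $\Omega$ or (10) fails is at most
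$$Ce^{-cr}+2e^{-cr\Delta^2/\delta_0}+e^{C\sqrt r-cr\Delta/\sqrt{\delta_0}}+e^{C-cr\Delta/\delta_0}\le Ce^{-cr\Delta^2/p}.$$
Otherwise, (11) gives $|\Lambda_r-\delta_0|\le\delta_0(e^{\Delta/(2\delta_0)}-1)<\Delta$. $\square$

A union bound gives the following consequence.

**Corollary 1.** Let $U_1,\dots,U_n\in G(p;D)$ with $n\ge2$, let $0<\varepsilon\le1$, and let $d\ge p+C\varepsilon^{-2}\ln n$. With probability at least $1-1/n$, a Gaussian $\mathbf P\in\mathbb R^{D\times d}$ obeys
$$e^{-\varepsilon/2}\,\delta(U_i,U_j)\le\Lambda_{\mathbf P}(U_i,U_j)\le e^{\varepsilon/2}\,\delta(U_i,U_j)\qquad\text{for all }i,j.$$
It then satisfies every triplet of these subspaces that has relative margin $\varepsilon$.

**Remark 1.** Subspaces of unequal dimensions $p_i\le p$ can be padded with the first $p-p_i$ of $p$ new coordinate vectors. This adds the known amount $|p_i-p_j|/2$ to $\frac12\|\Pi_{U_i}-\Pi_{U_j}\|_F^2$, and at most doubles it. Their distances can therefore also be recovered within $1\pm O(\varepsilon)$ in the same dimension.

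## Optimality of the Dimension

Let $d_{\rm rel}(p,\varepsilon,\eta)$ be the least $d$ with the following property: for every $D$ and every distribution on triplets in $G(p;D)$ with relative margin $\varepsilon$, some $\mathbf P\in\mathbb R^{D\times d}$ violates a random triplet with probability at most $\eta$. The matrix may depend on the distribution. Define $d_{\rm add}(p,\Delta,\eta)$ in the same way for additive margin $\Delta$.

As in the Euclidean lower bound of Kane, Meka, and Nelson (2011), we use rotation-invariant data. We pass to finite sets by sampling, in the spirit of Larsen and Nelson (2016).

**Lemma 4.** Let $Y_\nu$ be the logarithm of the ratio of two independent $\chi^2_\nu$ variables. Its density is even and decreases on $[0,\infty)$. For $h\ge0$,
$$\Pr(Y_\nu>h)\ge c\,e^{-(h\sqrt\nu+1)^2/8}.$$

*Proof.* The density is proportional to $\cosh(y/2)^{-\nu}$. This function lies between $e^{-\nu y^2/8}$ and $(1+\nu y^2/8)^{-1}$. The upper bound shows that its integral is at most $C/\sqrt\nu$. Now integrate the lower bound over $[h,h+\nu^{-1/2}]$. $\square$

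**Theorem 2.**

(a) As $\varepsilon,\eta\to0$, uniformly in $p\ge2$,
$$d_{\rm rel}(p,\varepsilon,\eta)=p+(16+o(1))\,\frac{\ln(1/\eta)}{\varepsilon^2}.$$

(b) Let $p\ge2$, $0<\varepsilon\le1$ and $n\ge C\varepsilon^{-8}$. For some $D$ there are $n$ points of $G(p;D)$ such that every $\mathbf P\in\mathbb R^{D\times d}$ satisfying all their triplets of relative margin $\varepsilon$ has $d>p+2\varepsilon^{-2}\ln n$.

(c) For $p\ge4$, $0<\Delta\le1$ and $\eta$ below an absolute constant,
$$d_{\rm add}(p,\Delta,\eta)=\Theta\big(p\,\Delta^{-2}\ln(1/\eta)\big).$$

*Proof.* The upper bounds follow by averaging Theorem 1(b), or Theorem 1(c) with $\Delta/2$, over the distribution. For the lower bounds, note that every triplet is violated when $d\le p$. So let $d=p+r$ with $r\ge1$.

(a) *The distribution.* Fix $\beta\in(0,1)$ and $\varepsilon\le1$. Put $h=(1+\beta)\varepsilon/2$ and $\zeta=\beta\varepsilon/5$, and choose $\theta>0$ with $e^{2h}\theta^2<\zeta$.

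Write $\mathbb R^D=Z\oplus\mathbb R^N$, where $\dim Z=p-2$ and $N\ge r+2$. Draw independent Gaussian vectors $a_1,a_2,b_1,b_2\in\mathbb R^N$. Let $(\theta_1,\theta_2)$ be $(\theta,e^h\theta)$ or $(e^h\theta,\theta)$ with equal probability. Define
$$U=Z\oplus\operatorname{span}(a_1,a_2),$$
$$V_1=Z\oplus\operatorname{span}(a_1+\theta_1b_1,\,a_2),\qquad V_2=Z\oplus\operatorname{span}(a_1,\,a_2+\theta_2b_2).$$
The triplet consists of $U$, then the $V_i$ with the smaller $\theta_i$, then the other one.

Let $\mathcal G$ be the event that the Gram matrix of the four vectors has all its eigenvalues in $[Ne^{-\zeta},Ne^\zeta]$. On $\mathcal G$,
$$\delta(U,V_1)=\frac{\theta_1^2\operatorname{dist}(b_1,\operatorname{span}(a_1,a_2))^2}{\operatorname{dist}(a_1+\theta_1b_1,\operatorname{span}(a_2))^2}\in[e^{-2\zeta},e^{2\zeta}]\cdot\frac{\theta_1^2}{1+\theta_1^2},$$
and similarly for $V_2$. The triplet then has relative margin $2h-5\zeta=\varepsilon$. By Lemma 1(ii), $\Pr(\mathcal G^c)\le2e^{-c\zeta^2N}$ when $N\ge C\zeta^{-2}$.

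*A testing problem.* Fix any $\mathbf P$. We may assume that $\mathbf P^T$ is injective on $Z$, since otherwise every triplet is violated. The induced map $\mathbb R^N\to\mathbb R^d/\mathbf P^TZ$ has rank at most $\nu=r+2$. It therefore factors through a $\nu\times N$ matrix $O$ with orthonormal rows.

The three images are determined by the vectors $Oa_i/\|Oa_i\|$ and $v_i=\theta_iOb_i/\|Oa_i\|$. Their directions are uniform and independent of the norms and of $(\theta_1,\theta_2)$. The only information about the order of $\theta_1,\theta_2$ is thus in
$$\ln\|v_i\|^2=\ln\theta_i^2+Y^{(i)},\qquad i=1,2,$$
where $Y^{(1)},Y^{(2)}$ are independent copies of $Y_\nu$. Let $f$ be their density. Every test of the order errs with probability at least
$$\frac12\iint\min\{f(u+h)f(v-h),\,f(u-h)f(v+h)\}\,du\,dv\ \ge\ \frac12\Big(\int\min\{f(u+h),f(u-h)\}\,du\Big)^2.$$
The right-hand side equals $2\Pr(Y_\nu>h)^2$.

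Comparing the two projected distances is such a test, and it is correct whenever $\mathbf P$ satisfies the triplet. By Lemma 4 and $(x+1)^2\le(1+\beta)x^2+1+1/\beta$, the violation probability is at least $2\eta_r$, where
$$\eta_r=c_\beta\exp\big(-(1+\beta)^3r\varepsilon^2/16\big). \tag{15}$$

Choose $N=\lceil C_\beta(r+\varepsilon^{-2})\rceil$ so that $\Pr(\mathcal G^c)\le\eta_r$, and condition on $\mathcal G$. The resulting distribution has relative margin $\varepsilon$, and every $\mathbf P$ has violation probability at least $\eta_r$. Hence
$$d_{\rm rel}(p,\varepsilon,\eta)-p\ge16(1+\beta)^{-3}\varepsilon^{-2}\ln(c_\beta/\eta).$$
Since $\beta$ is arbitrary, (a) follows.

(b) Use this distribution with $\beta=1/4$, so that $\eta_r\ge ce^{-r\varepsilon^2/8}$. If $\mathbf P^T$ is injective on $Z$, the projected distances are distances between planes in $(\mathbf P^TZ)^\perp\cong\mathbb R^{r+2}$. Violation is then decided by $O(1)$ polynomial inequalities of bounded degree in the entries of an $(r+2)\times N$ matrix. By Lemma 1(iii), the violation sets have VC dimension $O(rN)$.

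Each violation set has probability at least $\eta_r$. By the net theorem (Blumer et al. 1989), some collection of $O(rN\eta_r^{-1}\ln(2/\eta_r))$ triplets meets all of them. These triplets involve at most $C\varepsilon^{-4}e^{r\varepsilon^2/4}$ subspaces. For $r=\lfloor2\varepsilon^{-2}\ln n\rfloor$, this number is at most $C\varepsilon^{-4}\sqrt n\le n$. Smaller values of $d$ are covered by padding $\mathbf P$ with zero columns.

(c) Let $X_0,X_1,X_2\in\mathbb R^{D\times p}$ be independent Gaussian matrices, and put $h=8\Delta/p\le2$. Let $\theta_1^2,\theta_2^2$ be $1$ and $e^h$ in random order. Take $U=\operatorname{span}X_0$ and $V_i=\operatorname{span}(X_0+\theta_iX_i)$, ordered as before.

As $D\to\infty$, we have $\delta(U,V_i)\to p\theta_i^2/(1+\theta_i^2)$ in probability. The gap between the two distances thus tends to $\frac p2\tanh\frac h2\ge\frac32\Delta$.

Any $\mathbf P^T$ factors through a $d\times D$ matrix $O$ with orthonormal rows. Given $OX_0$, $\theta_1OX_1$ and $\theta_2OX_2$, the likelihood ratio test compares the Frobenius norms of the last two matrices. By Lemma 4, its error is
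$$\Pr(Y_{pd}>h)\ge ce^{-16d\Delta^2/p}.$$
Take $D$ large and condition on additive margin $\Delta$, as in (a). Every $\mathbf P$ retains at least half of this error, which proves the lower bound. $\square$

**Remark 2.** The correction (1) cannot be dropped. Take $N=\lceil1/\varepsilon\rceil$ mutually orthogonal subspaces. Suppose that any map, linear or not, sends them to points of $G(p;d)$ whose squared distances are all at least $(1-\varepsilon)p$. The projectors $\Pi_i$ of the images satisfy
$$(Np)^2/d\le\Big\|\sum_i\Pi_i\Big\|_F^2\le Np+N^2\varepsilon p,$$
so $d\ge p/(2\varepsilon)$. This is the simplex bound (Conway, Hardin, and Sloane 1996).

Conversely, in Corollary 1 we have $\delta_{\mathbf P}=\Lambda_{\mathbf P}(1-O(\varepsilon))$ once $r\ge p/\varepsilon$. Together with Theorem 2(b), this also settles the uncorrected problem. For $p\ge2$, small $\varepsilon$ and $n\ge C\varepsilon^{-8}$, the optimal dimension for preserving the distances themselves by a linear map is $\Theta(p/\varepsilon+\varepsilon^{-2}\ln n)$.

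## Generalization Bounds

Theorem 1 also applies to the output of a learned projection. Any learned metric can therefore be compressed to small codimension while keeping almost all triplets on which it has a margin. We turn this into a generalization bound by the randomization argument of Schapire et al. (1998). For Euclidean uses of random projection in margin bounds, see Arriaga and Vempala (2006), Alon et al. (2024) and Arvanitakis et al. (2026).

Let $(U_i,y_i)$, $1\le i\le n$, be i.i.d. labeled points of $G(p;D)$, with $n\ge3$. Call an ordered triple $(i,j,l)$ of distinct indices *relevant* if $y_i=y_j\ne y_l$.

Let $\operatorname{err}(\mathbf P)$ be the probability that three fresh samples form a relevant triple that $\mathbf P$ violates. Let $\widehat{\operatorname{err}}_{\rm rel}(\mathbf P)$ be the fraction of the $n(n-1)(n-2)$ training triples that are relevant and whose images fail to be a triplet in $G(p;d)$ with relative margin $\varepsilon$. Define $\widehat{\operatorname{err}}_{\rm add}(\mathbf P)$ in the same way with additive margin $\Delta$.

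**Theorem 3.** Fix $\varepsilon,\Delta\in(0,1]$ and $\alpha\in(0,1)$. Each of the following inequalities holds with probability at least $1-\alpha$, simultaneously for all $d$ and all $\mathbf P\in\mathbb R^{D\times d}$:
$$\operatorname{err}(\mathbf P)\le\widehat{\operatorname{err}}_{\rm rel}(\mathbf P)+C\sqrt{\frac{D(p+\varepsilon^{-2}\ln n)\ln(2p)+\ln(1/\alpha)}n},$$
$$\operatorname{err}(\mathbf P)\le\widehat{\operatorname{err}}_{\rm add}(\mathbf P)+C\sqrt{\frac{Dp\,\Delta^{-2}\ln n\,\ln(2p)+\ln(1/\alpha)}n}.$$

*Proof.* Let $r=\lceil C\varepsilon^{-2}\ln n\rceil$. For $\mathbf Q\in\mathbb R^{D\times(p+r)}$, define a loss $\ell_{\mathbf Q}$ on triples. It is $0$ if the triple is not relevant, or if its images have dimension $p$ and
$$\Lambda_{\mathbf Q}(U_i,U_l)>e^{\varepsilon/2}\Lambda_{\mathbf Q}(U_i,U_j). \tag{16}$$
Otherwise it is $1$.

By Cramer's rule, $\delta_{\mathbf Q}$ is a ratio of polynomials of degree at most $4p$ in $\mathbf Q$. By Lemma 1(iii), these losses have VC dimension $v=O(D(p+r)\ln(2p))$.

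Let $L(\mathbf Q)$ be the expectation of $\ell_{\mathbf Q}$, and let $\widehat L(\mathbf Q)$ be its U-statistic. The latter is an average, over permutations of the sample, of means of $\lfloor n/3\rfloor$ independent triples (Clémençon, Lugosi, and Vayatis 2008; Luo et al. 2019). Jensen's inequality and the standard bound for VC classes (Boucheron, Lugosi, and Massart 2013, Chapter 13) give $\mathbb E\sup_{\mathbf Q}(L-\widehat L)\le C\sqrt{v/n}$.

Changing one sample changes this supremum by at most $3/n$. By McDiarmid's inequality, with probability at least $1-\alpha$,
$$L(\mathbf Q)\le\widehat L(\mathbf Q)+C\sqrt{(v+\ln(1/\alpha))/n}\qquad\text{for all }\mathbf Q. \tag{17}$$

Now take any $\mathbf P$, and put $\mathbf Q=\mathbf P\Gamma$ with $\Gamma\in\mathbb R^{d\times(p+r)}$ Gaussian. Fix a triple. If an image loses dimension under $\mathbf P$, it also does so under $\mathbf Q$. Otherwise, apply Theorem 1(a) in $G(p;d)$. With probability at least $1-1/n$, both values of $\Lambda_{\mathbf Q}$ are within a factor $e^{\varepsilon/4}$ of the corresponding values of $\delta_{\mathbf P}$.

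On that event, a violation by $\mathbf P$ excludes (16), while relative margin $\varepsilon$ under $\mathbf P$ implies (16). Therefore
$$\operatorname{err}(\mathbf P)\le\mathbb E_\Gamma L(\mathbf P\Gamma)+\frac1n,\qquad \mathbb E_\Gamma\widehat L(\mathbf P\Gamma)\le\widehat{\operatorname{err}}_{\rm rel}(\mathbf P)+\frac1n.$$
Averaging (17) over $\Gamma$ proves the first inequality.

For the second, take $r=\lceil Cp\Delta^{-2}\ln n\rceil$ and replace (16) by $\Lambda_{\mathbf Q}(U_i,U_l)>\Lambda_{\mathbf Q}(U_i,U_j)+\Delta/2$. Then use Theorem 1(c) with $\Delta/4$. $\square$

The bound of Luo et al. (2019) involves a norm penalty and the size of the normalized data, which itself depends on $\mathbf P$ through a QR decomposition. Theorem 3 needs neither quantity. Like $\delta_{\mathbf P}$, it is unchanged when $\mathbf P$ is rescaled.

## Discussions

**Earlier estimates of the projected distance.** Li, Liu, and Gu (2018) center $\delta_{\mathbf P}$ at $(1-p/d)\delta$, with error $\varepsilon\delta$ when $d$ is a large multiple of $p$. The center given by (1) is $r\delta/(r+\delta)$. The two agree for orthogonal subspaces. When $r\ll p$ and $\delta\ll p$, they differ by a large factor.

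**Canonical correlations.** The columns of a Gaussian $\mathbf P$ give $d$ independent observations of two jointly Gaussian vectors in $\mathbb R^p$. Their canonical correlations $\rho_j$ are the principal cosines of $U$ and $V$, and $p-\delta_{\mathbf P}$ is the sample Pillai trace. Theorem 1 thus estimates $\sum_j(1-\rho_j^2)$ to relative error $\varepsilon$, with any fixed confidence, from $p+O(\varepsilon^{-2})$ observations of known mean zero. The marginal covariances may be arbitrary nonsingular matrices. Related asymptotic results, with all dimensions growing proportionally, concern canonical correlations (Bykhovskaya and Gorin 2024) and eigenvector overlaps (Bun, Bouchaud, and Potters 2018).

**Scope.** Our results concern the embedding distance, which Robust LMNN uses to compare samples after training. They do not cover its entrywise reweighted training loss. Theorem 2 concerns linear projections. Its constant is sharp for distributions of triplets, whereas for finite sets we determine $d-p$ only up to a constant factor. We do not claim that Theorem 3 is optimal.

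## Conclusions

A Gaussian projection between Grassmann manifolds changes squared distances according to one increasing function, with fluctuations controlled by the codimension alone. Triplet constraints therefore need only $p+\Theta(\varepsilon^{-2}\ln n)$ dimensions, while the distances themselves need $\Theta(p/\varepsilon+\varepsilon^{-2}\ln n)$. For triplet error $\eta$, the optimal dimension is $p+(16+o(1))\varepsilon^{-2}\ln(1/\eta)$, and learning the projection cannot lower it in the worst case.
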